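\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\begin{document}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newproof{pf}{Proof}

\begin{frontmatter}

\title{The number of stages needed for estimating a function of means with cost in the exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A function of the means of $n$ populations is to be estimated with squared error loss and a cost per observation. The populations come from exponential families of finite Fisher length with a subgaussian condition, and the prior density is comparable, in arc length coordinates, to a product of bounded beta densities. For each $K\geq2$ we find the exact integrability exponent of the gradient which guarantees that $K$ stage designs are first order optimal. Below this exponent, one more stage can reduce the Bayes risk by a power of the cost. For prior densities bounded above and below we also find the exponent for fully sequential designs: the classical first order bound is attained whenever it is finite if and only if $n=1$. For the log odds ratio with independent Beta$(a,a)$ priors, $a>1/2$, two stages are first order optimal if and only if $a>(\sqrt5-1)/2$, and the number of stages needed is unbounded as $a\downarrow1/2$.
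\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $P_1,\dots,P_n$ be populations from one parameter exponential families, with means $\mu_1,\dots,\mu_n$, and let an observation from $P_i$ cost $c_i$. A function $g$ of the means is to be estimated so that the expected sum of the squared error and the sampling cost is small. Write $V_i$ for the variance of $P_i$ multiplied by $(\partial g/\partial\mu_i)^2$. For the product of the means, \cite{btt} gave a two stage design with Bayes risk equivalent to
\begin{equation}\label{bound}
2\sum_{i=1}^n\sqrt{c_i}\,E\sqrt{V_i}
\end{equation}
as the costs vanish, under a condition which implies $EV_i<\infty$. Such formulas go back to \cite{by67,by68}, who used a fully sequential rule and assumed that the Bayes risk of $m$ observations is $O(1/m)$. \cite{yohai} extended their method to several experiments, and \cite{alvo} bounded the excess risk of a rule for monotone $g$. See also \cite{page} and \cite{rekab} for products, and \cite{hwang} for two stage rules. Finer questions were studied by \cite{wh}, who obtained second order optimality in three stages, by \cite{hs}, who computed optimal few stage designs, and by \cite{ekv}, who allowed general priors on the drift of a Wiener process.

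These results suggest that two stages settle the first order, and that further stages only affect smaller terms. However, when $EV_i<\infty$, even fixed samples give a risk of the order of (\ref{bound}), whereas (\ref{bound}) is finite as soon as $E\sqrt{V_i}<\infty$. Between these two conditions lie the problems in which adaptation changes the order of the risk. They include logarithms, ratios and roots of means. We ask when (\ref{bound}) can be attained there, and in how many stages.

An observation from $P_i$ has density $e^{\theta_ix-\psi_i(\theta_i)}$ with respect to a nondegenerate measure, and $\theta_i$ lies in an open interval $\Omega_i$. We suppose that the Fisher length $L_i=\int_{\Omega_i}\sqrt{\psi_i''}$ is finite, and use the coordinate
\[
t_i=\frac1{L_i}\int_{\inf\Omega_i}^{\theta_i}\sqrt{\psi_i''(\theta)}\,d\theta\in(0,1),
\]
for which the Fisher information is $L_i^2$. We also suppose that, for some $\kappa>0$, the Kullback--Leibler divergence in each family satisfies
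\begin{equation}\label{kl}
KL(t_i',t_i)\geq\kappa(t_i'-t_i)^2 .
\end{equation}
Both assumptions hold if $\Omega_i$ is bounded and its closure is interior to the natural parameter space, since $\psi_i''$ is then bounded above and below. They also hold for the full Bernoulli family, where $\mu_i=\sin^2(\pi t_i/2)$ and $KL(t_i',t_i)\geq-2\log\cos(\pi(t_i'-t_i)/2)$.

The prior $\Pi$ of $t=(t_1,\dots,t_n)$ has a continuous density $w$ on $I=(0,1)^n$, lying between two positive multiples of
\begin{equation}\label{prior}
w_0(t)=\prod_{i=1}^nt_i^{\alpha_i-1}(1-t_i)^{\beta_i-1},\qquad\alpha_i,\beta_i\geq1 .
\end{equation}
Its \emph{dimension} is $D=\sum_i\max(\alpha_i,\beta_i)$. We call it \emph{regular} if all $\alpha_i=\beta_i=1$, so that $D=n$. Conjugate priors on bounded intervals as above are regular. A Beta$(a_i,b_i)$ prior on a Bernoulli mean, with $a_i,b_i\geq1/2$, has $\alpha_i=2a_i$ and $\beta_i=2b_i$. Put $S_0(D)=0$ and
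\begin{equation}\label{pk}
S_K(D)=\sum_{j=0}^{K-1}\Big(\frac D2\Big)^j,\qquad p_K(D)=\frac{2S_K(D)}{S_K(D)+S_{K-1}(D)} .
\end{equation}
The argument $D$ will usually be omitted. We have $p_1=2$ and $p_2=(2D+4)/(D+4)$, and $p_K$ decreases to $\max\{1,2D/(D+2)\}$.

Our results concern square integrable estimands $g$, with derivatives taken in the weak sense, and costs of comparable size. Let $1\leq p\leq2$.
\begin{itemize}
\item For $K\geq2$, the condition $EV_i^{p/2}<\infty$, $i=1,\dots,n$, guarantees that $K$ stage designs attain (\ref{bound}) if and only if $p\geq p_K$. Below $p_K$, there are estimands for which $K+1$ stages attain (\ref{bound}) and every $K$ stage design is worse by a power of the cost (Theorem \ref{main}).
\item For regular priors, the same condition guarantees that fully sequential designs attain (\ref{bound}) if and only if $p\geq2n/(n+2)$ and $(n,p)\neq(2,1)$ (Theorem \ref{seq}). Thus the formula of Bickel and Yahav holds whenever it is finite for one population, but not for two or more.
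\item For a product of functions of the separate means, it is enough that each factor satisfy its own one population condition (Theorem \ref{prod}). This gives the exact number of stages needed for monomials in Bernoulli means, log odds ratios and geometric means (Corollary \ref{ex}).
\end{itemize}

Several ideas are borrowed. The general lower bound integrates the sequential information inequality of \cite{wolfowitz}; compare \cite{alvo} and \cite{bg}. The stage by stage lower bound is of the type used for batched bandits \citep{perchet,jm}. The procedures are noisy versions of the adaptive partitions of \cite{bs}, and the exceptional role of dimension two has a counterpart in \cite{cdpx}. The passage from a volume bound to a Sobolev inequality is standard \citep{hk}. To our knowledge, the thresholds above are new.

\section{The Bayes risk}

A design $\mathcal P$ uses the past observations and an independent randomizer to choose the next population or to stop. On stopping it reports an estimate $T$. Let $m_i$ be the number of observations from $P_i$ and let $N=\sum_im_i$. The design has $K$ stages if it samples in at most $K$ batches, the composition of each batch being fixed before that batch begins. For $g\in L^2(\Pi)$ and $O\subset I$, put
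\[
\rho(t)=\mathbb E_t\Big[(T-g(t))^2+\sum_{i=1}^nc_im_i\Big],\qquad R(\mathcal P;O)=\int_O\rho\,d\Pi .
\]
Let $R_K(g)$ be the infimum of $R(\mathcal P;I)$ over $K$ stage designs, and $R_\infty(g)$ the infimum over all designs. The costs are indexed by their sum $c$, and $c_i/c\to\lambda_i>0$ as $c\to0$.

We write $|\cdot|$ for the maximum norm and $\|\cdot\|_p$ for the norm of $L^p(\Pi)$. For $z\in[0,1]^n$, let $B(z,r)=\{t\in I:|t-z|<r\}$. Positive constants $C$ and $\kappa$ may change from line to line; they never depend on $c$.

Let $W^p$ be the set of $g\in L^2(\Pi)$ whose weak gradient in the coordinates $t$ belongs to $L^p(\Pi)$. Since $V_i=(\partial_ig)^2/L_i^2$, the condition on the gradient means that $EV_i^{p/2}<\infty$ for all $i$. For $g\in W^1$, put
\[
\Gamma(g)=2\sum_{i=1}^n\sqrt{\lambda_i}\,E\sqrt{V_i}.
\]
We say that $K$ stages are \emph{first order optimal} for $g$ if $R_K(g)/\sqrt c\to\Gamma(g)$. Here $K=\infty$ is allowed.

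Three elementary facts will be used. First, running two designs side by side on separate observations and adding their estimates gives
\begin{equation}\label{sum}
R_K(g+h)\leq(1+\delta)R_K(g)+(1+\delta^{-1})R_K(h),\qquad\delta>0 .
\end{equation}
Second, let the event $F$ be determined by the randomizer and the first $m$ observations of each population. The Cauchy--Schwarz inequality gives $|\partial_i\mathbb P_t(F)|\leq L_i\sqrt m$. Hence, with $\Lambda=\sum_iL_i$,
\begin{equation}\label{tv}
|\mathbb P_t(F)-\mathbb P_{t'}(F)|\leq\Lambda\sqrt m\,|t-t'| .
\end{equation}
Third, given $m$ observations from $P_i$, let $\hat t_i$ be the coordinate of the sample mean, set to $0$ or $1$ if the sample mean is below or above the range of $\mu_i$. Chernoff's bound and (\ref{kl}) give
\begin{equation}\label{tail}
\mathbb P_t(|\hat t_i-t_i|>x)\leq2e^{-\kappa mx^2},
\end{equation}
and $\sqrt m(\hat t_i-t_i)$ is asymptotically normal with mean $0$ and variance $L_i^{-2}$.

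\section{Lower bounds for the scaled Bayes risk}

The first bound requires no condition on the design and no smoothness of the estimand. For open $O\subset I$, define the weighted total variation
\[
\Gamma_O(g)=2\sum_{i=1}^n\frac{\sqrt{\lambda_i}}{L_i}\sup\Big\{\int g\,\partial_i\varphi\,dt:\varphi\in C_c^\infty(O),\ |\varphi|\leq w\Big\}.
\]
If $g\in W^1$, then $\Gamma_O(g)=2\sum_i\sqrt{\lambda_i}E[\sqrt{V_i};O]$, because $w$ is continuous and positive. In particular $\Gamma_I(g)=\Gamma(g)$.

\begin{thm}\label{low}
For every $g\in L^2(\Pi)$, every open $O\subset I$ and every family of designs $\mathcal P_c$,
\[
\liminf_{c\to0}\frac{R(\mathcal P_c;O)}{\sqrt c}\geq\Gamma_O(g).
\]
\end{thm}

\begin{pf}
Suppose first that $N$ and $T$ are bounded, and let $b(t)=\mathbb E_tT$. If $Y_i$ is the sum of the observations from $P_i$, the score in $t_i$ is $Z_i=L_i(Y_i-m_i\mu_i)/\sqrt{\psi_i''(\theta_i)}$. The $Z_i$ are stopped martingales, no two of which move at the same step. They are therefore centred and orthogonal, with $\mathbb E_tZ_i^2=L_i^2\mathbb E_tm_i$. Differentiation under the integral gives $\partial_ib=\mathbb E_t[(T-g(t))Z_i]$. By Bessel's inequality, with $0/0=0$,
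\begin{equation}\label{bessel}
\rho(t)\geq\sum_{i=1}^n\Big(\frac{(\partial_ib)^2}{L_i^2\mathbb E_tm_i}+c_i\mathbb E_tm_i\Big)\geq2\sum_{i=1}^n\frac{\sqrt{c_i}}{L_i}|\partial_ib| .
\end{equation}
Fix $\varphi_i\in C_c^\infty(O)$ with $|\varphi_i|\leq w$. Then $\int_O|\partial_ib|\,d\Pi\geq\int b\,\partial_i\varphi_i\,dt$. Since $(b-g)^2\leq\rho$, we obtain
\begin{equation}\label{weak}
R(\mathcal P;O)\geq2\sum_{i=1}^n\frac{\sqrt{c_i}}{L_i}\Big(\int g\,\partial_i\varphi_i\,dt-C_\varphi R(\mathcal P;O)^{1/2}\Big),
\end{equation}
where $C_\varphi$ does not depend on the design.

Now take any design with $R(\mathcal P;O)<\infty$. Interrupt it after $M$ observations, reporting $0$ if it has not stopped, and clip its estimate to $[-M,M]$. The new squared error is at most $2T^2+2g^2$, so the new risk on $O$ tends to $R(\mathcal P;O)$ as $M\to\infty$. Thus (\ref{weak}) holds for this design too. Along any sequence on which $R(\mathcal P_c;O)/\sqrt c$ is bounded, the risk tends to zero. Divide (\ref{weak}) by $\sqrt c$, pass to the limit, and take the supremum over the $\varphi_i$.\qed
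\end{pf}

The second bound limits how closely $K$ stages can approach a singular point.

\begin{thm}\label{lowK}
Let $K<\infty$, $z\in[0,1]^n$, $d>0$ and $\xi\in\mathbb R$. Suppose that for each $r\leq r_0$ the ball $B(z,r)$ contains two sets, each of prior mass at least $\kappa_0r^d$, such that $|g(t)-g(t')|\geq\kappa_0r^\xi$ whenever $t$ is in the first and $t'$ in the second. Put $\sigma=\xi+d/2$ and $S=S_K(d)$. Then, for $M\geq M_0$, every $K$ stage design with $\int\mathbb E_tN\,d\Pi\leq M$ satisfies
\[
\int_{B(z,CM^{-S/2})}\mathbb E_t(T-g(t))^2\,d\Pi\geq\kappa M^{-\sigma S}.
\]
The constants $M_0,C,\kappa$ depend only on $K,d,\xi,r_0,\kappa_0$ and $\Lambda$.
\end{thm}

\begin{pf}
Let $\varepsilon=1/(4K+2)$ and $\bar N_0=0$. For $k=1,\dots,K$, define
\[
\bar N_k=\frac M{\varepsilon\kappa_0r_{k-1}^d},\qquad r_k=\frac{\varepsilon}{2\Lambda\sqrt{\bar N_k}} .
\]
Then $r_k$ is a constant multiple of $M^{-S_k(d)/2}$, so $r_0>r_1>\dots>r_K$ for large $M$. Let $N_k$ be the total sample size after stage $k$, with $N_0=0$.

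Some $t'\in B(z,r_{k-1})$ has $\mathbb E_{t'}N\leq\varepsilon\bar N_k$, and therefore $\mathbb P_{t'}(N_k>\bar N_k)\leq\varepsilon$. The event $\{N_{k-1}\leq\bar N_{k-1},\ N_k>\bar N_k\}$ is determined by the randomizer and the first $\bar N_{k-1}$ observations of each population, because stage $k$ is planned at the end of stage $k-1$. By (\ref{tv}), its probability is at most $2\varepsilon$ throughout $B(z,r_{k-1})$. Summing over $k$,
\[
\mathbb P_t(N>\bar N_K)\leq2K\varepsilon,\qquad t\in B(z,r_K).
\]
Take $t$ and $t'$ in the two sets corresponding to $r=r_K$, and put $\Delta=\kappa_0r_K^\xi$. Applying (\ref{tv}) to the event $\{N\leq\bar N_K,\ |T-g(t)|<\Delta/2\}$ gives
\[
\mathbb P_t(|T-g(t)|\geq\Delta/2)+\mathbb P_{t'}(|T-g(t')|\geq\Delta/2)\geq1-(2K+1)\varepsilon=\tfrac12 .
\]
Hence, throughout one of the two sets, an error of at least $\Delta/2$ has probability at least $1/4$. This set contributes at least $\kappa_0r_K^d\Delta^2/16=\kappa M^{-\sigma S}$.\qed
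\end{pf}

\section{First order optimal designs}

The next theorem reduces first order optimality to an inequality in which the constant is unimportant. Let $\mathcal A_K$ be the set of $g\in W^1$ for which there are $g_j\in C^1([0,1]^n)$ with
\[
\lim_{j\to\infty}\limsup_{c\to0}R_K(g-g_j)/\sqrt c=0 .
\]
This is a linear space, by (\ref{sum}) and the inequality $R_K(ah)\leq\max(1,a^2)R_K(h)$.

\begin{thm}\label{suff}
Let $2\leq K\leq\infty$. Then $K$ stages are first order optimal for every $g\in\mathcal A_K$. Moreover, if $1\leq p\leq2$ and
\begin{equation}\label{sob}
R_K(h)\leq C\sqrt c\,\|\nabla h\|_p\qquad\text{for all }h\in W^p,
\end{equation}
then $W^p\subset\mathcal A_K$.
\end{thm}

\begin{pf}
For $g\in C^1([0,1]^n)$ and $\varepsilon>0$, use the following version of the design of \cite{btt}.
\begin{description}
\item[Stage one] Take $\lceil c^{-1/4}\rceil$ observations from each population, and form the estimate $\tilde t$ as in (\ref{tail}).
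\item[Stage two] Take $m_i'=\lceil(\sqrt{V_i(\tilde t)}+\varepsilon)/\sqrt{c_i}\rceil$ new observations from $P_i$. Form $\hat t$ from these alone, and report $g(\hat t)$.
\end{description}
The variable $\sqrt{c_i}\,m_i'$ lies between $\varepsilon$ and a constant, and tends to $\sqrt{V_i(t)}+\varepsilon$ in $\mathbb P_t$-probability. Given stage one, the variables $\sqrt{m_i'}(\hat t_i-t_i)$ are independent and asymptotically normal. By (\ref{tail}), their fourth moments are uniformly bounded. The delta method therefore gives
\[
\frac{\rho(t)}{\sqrt c}\to\sum_{i=1}^n\sqrt{\lambda_i}\Big(\frac{V_i}{\sqrt{V_i}+\varepsilon}+\sqrt{V_i}+\varepsilon\Big),
\]
and the left side is bounded uniformly in $t$. Integrating and letting $\varepsilon\to0$, we get $\limsup R_2(g)/\sqrt c\leq\Gamma(g)$.

Now let $g\in\mathcal A_K$. Theorem \ref{low} gives $\Gamma(g-g_j)\to0$, so $\Gamma(g_j)\to\Gamma(g)$. Apply (\ref{sum}) to $g_j$ and $g-g_j$, and let $c\to0$, then $j\to\infty$, then $\delta\to0$. This yields $\limsup R_K(g)/\sqrt c\leq\Gamma(g)$. Theorem \ref{low} gives the reverse inequality.

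For the last assertion it suffices to find, for $g\in W^p$, functions $g_j\in C^1([0,1]^n)$ with
\begin{equation}\label{dense}
\|g-g_j\|_2+\|\nabla(g-g_j)\|_p\to0 .
\end{equation}
Let $\phi_\eta$ be the contraction of ratio $\eta\in(1/2,1)$ about the centre of $I$. Since $\alpha_i,\beta_i\geq1$, we have $w_0\leq C\,w_0\circ\phi_\eta$. The operators $f\mapsto f\circ\phi_\eta$ are thus uniformly bounded on $L^p(\Pi)$ and on $L^2(\Pi)$. As $\eta\to1$ they converge to the identity on continuous functions of compact support, hence on these spaces. Finally, $g\circ\phi_\eta$ is a Sobolev function on a neighbourhood of $[0,1]^n$ and $w$ is bounded, so mollification gives (\ref{dense}).\qed
\end{pf}

\section{The $K$ stage procedure}

We now prove (\ref{sob}) for $p=p_K$. In this section, the constants in upper bounds do not depend on $g$ or on the cubes involved. For $1\leq p\leq2$, put
\[
s=s(p)=1+\frac D2-\frac Dp .
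\]
This is increasing in $p$, and $s(p_K)=1/S_K$ because $S_K=1+(D/2)S_{K-1}$.

Write $g_B$ for the $\Pi$-average of $g$ over a set $B$. For a dyadic cube $Q\subset[0,1]^n$ with centre $z_Q$ and side $r$, and for $A>0$, put
\[
\omega_Q(t)=\Big(1+\frac{|t-z_Q|}r\Big)^{-1},\qquad\nu_A(Q)=\int\omega_Q^A\,|\nabla g|^p\,d\Pi .
\]
If $Q'$ is a dyadic cube of side $r'\leq r$, the triangle inequality gives
\begin{equation}\label{omega}
\omega_Q(z_{Q'})\,\omega_{Q'}(t)\leq\omega_Q(t)\leq\frac{\omega_Q(z_{Q'})}{\omega_{Q'}(t)} .
\end{equation}
Also, $\sum_{Q'}\omega_{Q'}(t)^{n+1}\leq C$ when the sum runs over the cubes of one side length.

\begin{lem}\label{geo}
(i) For $0<r'\leq r$, $\Pi(B(z,r))\leq C(r/r')^D\,\Pi(B(z,r'))$.

(ii) Suppose that $s>0$, or that $s=0$ and the prior is regular. For $g\in W^p$, $A>0$ and $A'=2A+D+3$,
\[
\int\omega_Q^{A'}(g-g_Q)^2\,d\Pi\leq Cr^2\,\Pi(Q)^{1-2/p}\,\nu_A(Q)^{2/p}.
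\]
\end{lem}

\begin{pf}
For $r\leq1$, the mass of $B(z,r)$ is comparable to $\prod_ir(z_i+r)^{\alpha_i-1}(1-z_i+r)^{\beta_i-1}$. For each $i$, one of the two brackets is between $1/2$ and $2$. This proves (i).

Let $v$ be a one dimensional factor of $w_0$ and $J$ an interval. Since $v$ is unimodal, $v\leq v(x)$ on one side of any point $x$. With $v(\cdot)$ also denoting the associated measure,
\begin{align*}
\iint_{J\times J}|f(x)-f(y)|\,v(x)v(y)\,dx\,dy&\leq2\int_J|f'(x)|\,v(J\cap(0,x))\,v(J\cap(x,1))\,dx\\
&\leq2|J|\,v(J)\int_J|f'|\,v .
\end{align*}
Changing one coordinate at a time, we deduce that on every box $B'\subset I$,
\begin{equation}\label{poin}
\int_{B'}|g-g_{B'}|\,d\Pi\leq C\,\mathrm{diam}(B')\int_{B'}|\nabla g|\,d\Pi .
\end{equation}
We claim that, for every ball $B=B(z,r)$,
\begin{equation}\label{sp}
\int_B(g-g_B)^2\,d\Pi\leq Cr^2\,\Pi(B)^{1-2/p}\Big(\int_B|\nabla g|^p\,d\Pi\Big)^{2/p}.
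\end{equation}
We may assume $r\leq1$, so that $B$ is a box with sides between $r$ and $2r$. For $s=0$ and a regular prior, (\ref{sp}) is the classical Sobolev--Poincar\'e inequality \citep[Section 4.5]{eg}. For $s>0$, cut $B$ into $2^{jn}$ congruent boxes $B'$, and let $g^{(j)}$ equal $g_{B'}$ on each. By (i), $\Pi(B')\geq\kappa2^{-jD}\Pi(B)$, and each box has mass comparable to that of its parent. By (\ref{poin}) and H\"older's inequality,
\[
|g^{(j+1)}-g^{(j)}|\leq C2^{-j}r\Big(\frac1{\Pi(B')}\int_{B'}|\nabla g|^p\,d\Pi\Big)^{1/p}\quad\text{on }B'.
\]
Since $2/p\geq1$, it follows that $\int_B(g^{(j+1)}-g^{(j)})^2d\Pi$ is at most $4^{-js}$ times the right side of (\ref{sp}). Summing these orthogonal increments proves (\ref{sp}).

Apply (\ref{sp}) to $B_l=B(z_Q,2^lr)$, $l\geq0$. We have $\Pi(Q)\leq\Pi(B_l)\leq C2^{lD}\Pi(Q)$, and $\omega_Q\geq2^{-l-1}$ on $B_l$. Also $(g_Q-g_{B_l})^2\leq\Pi(Q)^{-1}\int_{B_l}(g-g_{B_l})^2d\Pi$. Therefore
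\[
\int_{B_l}(g-g_Q)^2\,d\Pi\leq C2^{l(D+2+2A)}r^2\,\Pi(Q)^{1-2/p}\nu_A(Q)^{2/p}.
\]
Since $\omega_Q\leq2^{1-l}$ outside $B_{l-1}$, summation over $l$ gives (ii).\qed
\end{pf}

A \emph{probe} of side $r=2^{-j}$ takes $r^{-2}$ new observations from each population and returns the dyadic cube $\hat Q$ of side $r$ which contains $\hat t$. Its cost is $c/r^2$. By (\ref{tail}), for every $A>0$,
\begin{equation}\label{probe}
\mathbb P_t(\hat Q=Q)\leq C_A\,\omega_Q(t)^A .
\end{equation}
Fix $K<\infty$ and $p\leq p_K$ with $s>0$. For $0\leq k\leq K$, put $u_k=1/(1+sS_k)$ and $A_k=(K-k+1)(n+1)$. The procedure starts from the unit cube with $K$ stages left. At a cube $Q$ of side $r$, with $k$ stages left, it computes
\[
X=r\Big(\frac{\nu_{A_k}(Q)}{\Pi(Q)}\Big)^{1/p},\qquad y=\frac c{r^2},
\]
and acts as follows.
\begin{description}
\item[Stopping] If $k=0$ or $X^2\leq y$, stop and report $g_Q$.
\item[Next stage] Otherwise, make a probe of the largest dyadic side $r'\leq r(y/X^2)^{u_k/2}$. Continue from the returned cube with $k-1$ stages left.
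\end{description}
The returned cube need not lie in $Q$. The tails of $\omega_Q$ account for such errors.

\begin{thm}\label{up}
Let $1\leq K<\infty$ and $1\leq p\leq p_K$, with $s=s(p)>0$. For all $g\in W^p$ and all costs,
\[
R_K(g)\leq C\,\|\nabla g\|_p^{2/(1+sS_K)}\,c^{sS_K/(1+sS_K)} .
\]
In particular, (\ref{sob}) holds for $p=p_K$.
\end{thm}

\begin{pf}
The recursion for $S_k$ gives
\begin{equation}\label{rec}
\frac1{u_k}=2-\frac Dp+\frac D{2u_{k-1}} .
\end{equation}
Since $sS_K\leq1$, we have $1+sS_{K-1}\leq1+(2/D)(1-s)=2/p$. Hence
\begin{equation}\label{q}
1\leq2u_{k-1}/p\leq2,\qquad1\leq k\leq K .
\end{equation}
Let $\rho_{k,Q}$ be the risk function of the procedure started from $Q$ with $k$ stages left, and put $A_k'=2A_k+D+3$. We prove by induction on $k$ that
\begin{equation}\label{ind}
\int\omega_Q^{A_k'}\rho_{k,Q}\,d\Pi\leq C\,\Pi(Q)\,X^{2u_k}y^{1-u_k}.
\end{equation}
For $k=K$ and the unit cube, this is the theorem.

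If the procedure stops, Lemma \ref{geo}(ii) bounds the left side by $C\Pi(Q)X^2$. This gives (\ref{ind}), since either $u_k=1$ or $X^2\leq y$.

Otherwise, write $x=r'/r$, $u=u_{k-1}$ and $q=2u/p$. By Lemma \ref{geo}(i), $\int\omega_Q^{A_k'}d\Pi\leq C\Pi(Q)$. The cost of the probe thus contributes at most $C\Pi(Q)yx^{-2}$. For $Q'$ of side $r'$, (\ref{omega}) and (\ref{probe}) give
\[
\omega_Q(t)^{A_k'}\,\mathbb P_t(\hat Q=Q')\leq C\,\omega_Q(z_{Q'})^{A_k'}\,\omega_{Q'}(t)^{A_{k-1}'} .
\]
By the induction hypothesis, the rest of the procedure contributes at most
\begin{equation}\label{rest}
C\,r'^{\,2u}\Big(\frac c{r'^2}\Big)^{1-u}\sum_{Q'}\omega_Q(z_{Q'})^{A_k'}\,\Pi(Q')^{1-q}\,\nu_{A_{k-1}}(Q')^q .
\end{equation}
Now $Q\cap I\subset B(z_{Q'},r/\omega_Q(z_{Q'}))$, so Lemma \ref{geo}(i) gives $\Pi(Q')\geq\kappa x^D\omega_Q(z_{Q'})^D\Pi(Q)$. By (\ref{q}), $q\geq1$ and $A_k'-D(q-1)\geq qA_k$. The sum in (\ref{rest}) is therefore at most
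\[
C\big(x^D\Pi(Q)\big)^{1-q}\Big(\sum_{Q'}\omega_Q(z_{Q'})^{A_k}\nu_{A_{k-1}}(Q')\Big)^q\leq C\big(x^D\Pi(Q)\big)^{1-q}\nu_{A_k}(Q)^q .
\]
The last step uses the left inequality of (\ref{omega}) and $A_{k-1}=A_k+n+1$. By (\ref{rec}), $4u+D-2uD/p=2u/u_k$. Collecting the two contributions, we obtain
\[
\int\omega_Q^{A_k'}\rho_{k,Q}\,d\Pi\leq C\,\Pi(Q)\,yx^{-2}\Big(1+(X^2/y)^u\,x^{2u/u_k}\Big).
\]
By the choice of $r'$, the last bracket is at most $2$ and $x^{-2}\leq4(X^2/y)^{u_k}$. This proves (\ref{ind}).\qed
\end{pf}

We can now state the main result.

\begin{thm}\label{main}
Let $2\leq K<\infty$ and $1\leq p\leq2$. Then $K$ stages are first order optimal for every $g\in W^p$ if and only if $p\geq p_K$. If $p<p_K$, there are $g\in W^p$ and $\eta>0$ such that
\[
R_{K+1}(g)\sim\Gamma(g)\sqrt c\qquad\text{but}\qquad R_K(g)\geq c^{1/2-\eta}\quad\text{for small }c .
\]
\end{thm}

\begin{pf}
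If $p\geq p_K$, then $W^p\subset W^{p_K}$, and Theorems \ref{suff} and \ref{up} apply.

Let $p<p_K$. Take the vertex $z$ with $z_i=0$ if $\alpha_i\geq\beta_i$ and $z_i=1$ otherwise, so that $\Pi(B(z,r))$ is of order $r^D$. Choose $\sigma\neq D/2$ with
\[
\max\{s(p),1/S_{K+1}\}<\sigma<1/S_K ,
\]
and let $g(t)=|t-z|^{\sigma-D/2}$. This function is in $L^2(\Pi)$, and it belongs to $W^{p'}$ exactly when $\sigma>s(p')$. So it lies in both $W^p$ and $W^{p_{K+1}}$, and $K+1$ stages are first order optimal.

The sets $\{r/2<|t-z|<r\}$ and $\{r/8<|t-z|<r/4\}$ satisfy the hypothesis of Theorem \ref{lowK} with $d=D$ and $\xi=\sigma-D/2$. A $K$ stage design with Bayes risk $R$ has expected sample size at most $CR/c$. Hence $R\geq\kappa\max(M_0,CR/c)^{-\sigma S_K}$, which gives
\[
R_K(g)\geq\kappa\,c^{\sigma S_K/(1+\sigma S_K)}
\]
for small $c$. The exponent is less than $1/2$.\qed
\end{pf}

The same example with $\sigma$ close to $s$ shows that, for $p<p_K$, the exponent of $c$ in Theorem \ref{up} cannot be increased.

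\section{The fully sequential procedure}

It remains to decide what happens at and below the limit of the $p_K$.

\begin{thm}\label{seq}
Let the prior be regular and $1\leq p\leq2$. Fully sequential designs are first order optimal for every $g\in W^p$ if and only if
\[
p\geq\frac{2n}{n+2}\qquad\text{and}\qquad(n,p)\neq(2,1).
\]
In the other cases there is a bounded continuous $g\in W^p$ with $\limsup_{c\to0}R_\infty(g)/\sqrt c=\infty$.
\end{thm}

\begin{pf}
\emph{Sufficiency.} For $n=2$ we have $p_K=2K/(2K-1)\to1$, so Theorem \ref{main} covers $p>1$. By Theorem \ref{suff}, it remains to prove (\ref{sob}) for $K=\infty$ in two cases: $n=p=1$, where $s=1/2$, and $n\geq3$, $p=2n/(n+2)$, where $s=0$.

Put $G=\|\nabla g\|_p$, $A=n+3$ and $\nu=\nu_A$. Call a dyadic cube $Q$ of side $r$ \emph{rough} if
\[
r^{2s}\nu(Q)^{2/p}>c\,r^{n-2}.
\]
Let $Q_0$ be the unit cube, and let $Q_j$ be returned by a probe of side $2^{-j}$. The procedure makes these probes in order, stops at the first $Q_j$ which is not rough, and reports $g_{Q_j}$. By Lemma \ref{geo}(ii), a cube which is not rough satisfies
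\begin{equation}\label{smooth}
\int\omega_Q^{A'}(g-g_Q)^2\,d\Pi\leq Cc\,r^{n-2}.
\end{equation}
If $Q_0$ is not rough, the risk is at most $C\min(c,G^2)\leq C\sqrt c\,G$. Suppose that $Q_0$ is rough, and let $H=\sum r^{n-2}$, the sum being over all rough cubes.

By (\ref{probe}), a given cube of side $r$ is returned with prior probability at most $Cr^n$. The expected cost is therefore at most $CcH$. In particular the procedure stops almost surely if $H<\infty$. To stop at a cube $Q'$, it must have returned a rough cube $Q$ of twice the side at the preceding step. The probes are independent given $t$. By (\ref{omega}) and (\ref{probe}), the pair $(Q,Q')$ has $\mathbb P_t$-probability at most
\[
C\,\omega_Q(t)^{n+1}\omega_{Q'}(t)^{n+1+A'}\leq C\,\omega_Q(z_{Q'})^{n+1}\omega_{Q'}(t)^{A'} .
\]
Apply (\ref{smooth}) to $Q'$, sum over $Q'$, and then sum over $Q$. The expected squared error is at most $CcH$. It remains to show that $H\leq CG/\sqrt c$.

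Let $n\geq3$. The sum of $\nu(Q)$ over the cubes of side $r$ is at most $CG^p$. Thus
\[
H\leq C\sum_{r\ \mathrm{dyadic}}\min\big\{r^{-2},\ G^pc^{-p/2}r^{(n-2)(1-p/2)}\big\}.
\]
The first expression decreases in $r$ and the second increases. They agree when $r^{-2}=G/\sqrt c$. Summing two geometric series gives the bound.

Let $n=1$, and put $d\tau=|g'|\,d\Pi$. For $\ell>0$, the dyadic intervals $J\subset[0,1]$ with $\tau(J)>\ell/|J|$ form a finite family whose minimal members are disjoint. The sum of $1/|J|$ over the dyadic intervals containing a minimal member $J_0$ is at most $2/|J_0|\leq2\tau(J_0)/\ell$. So the sum of $1/|J|$ over the family is at most $2G/\ell$. A rough interval satisfies
\[
\frac{\sqrt c}r<\nu(Q)\leq C\sum_{k\in\mathbb Z}(1+|k|)^{-4}\tau(Q+kr).
\]
Hence $\tau(Q+kr)>\kappa(1+|k|)^2\sqrt c/r$ for some $k$. For each $k$, apply the preceding bound with $\ell=\kappa(1+|k|)^2\sqrt c$. Summing over $k$ gives $H\leq CG/\sqrt c$.

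\emph{Necessity.} In the remaining cases $n\geq2$, and either $s<0$, or $s=0$ and $n=2$. Take disjoint cubes $J_1,J_2,\dots$ in $I$, and let $g=0$ outside them. Cut $J_l$ into congruent cubic cells of side $2a$. On the cell with centre $z$, put
\[
g(t)=h\min\Big\{1,\Big(2-\frac{|t-z|}{\varepsilon a}\Big)_+\Big\},\qquad h=2^{-l}a\,\varepsilon^{1-n/p}.
\]
The numbers $\varepsilon\leq1/8$ and $a$ depend on $l$ and are chosen below. We have $\int_{J_l}|\nabla g|^pd\Pi\leq C2^{-lp}$. If also $h\leq2^{-l}$, then $g$ is bounded, continuous and in $W^p$. Put $\ell=\log(1/\varepsilon)$ if $n=2$, and $\ell=1$ if $n\geq3$. Consider the total cost
\[
c=h^2\varepsilon^na^2/\ell\leq h^2(\varepsilon a)^2 .
\]
We claim that every design has risk at least $\kappa h^2(\varepsilon a)^n$ on each cell of $J_l$. This is clear if $\mathbb P_{t'}(|T|<h/2)>1/4$ for all $t'\in B(z,\varepsilon a)$, since $g=h$ there. Otherwise, fix $t'\in B(z,\varepsilon a)$ for which this probability is at most $1/4$. Let $t$ be in the cell with $|t-z|>2\varepsilon a$, so that $g(t)=0$ and $|t-t'|\leq2|t-z|$. With $m=(8\Lambda|t-z|)^{-2}$, (\ref{tv}) gives $\mathbb P_t(N\leq m,\ |T|<h/2)\leq1/2$. Consequently
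\[
\rho(t)\geq\tfrac12\min\big\{h^2/4,\ m\min_ic_i\big\}\geq\kappa c\,|t-z|^{-2}.
\]
The integral over these $t$ is at least $\kappa c\,a^{n-2}\ell=\kappa h^2(\varepsilon a)^n$, as claimed.

Adding over the cells, and writing $|J_l|$ for the volume,
\[
\frac{R_\infty(g)}{\sqrt c}\geq\kappa|J_l|\frac{h^2\varepsilon^n}{\sqrt c}=\kappa|J_l|\,2^{-l}\varepsilon^s\sqrt\ell .
\]
Since $\varepsilon^s\sqrt\ell\to\infty$ as $\varepsilon\to0$, we may choose $\varepsilon$ so that the right side exceeds $l$. We then choose $a$ so small that $h\leq2^{-l}$ and $c\leq2^{-l}$.\qed
\end{pf}

\section{Products of means}

For products, the dependence on the number of populations disappears from the sufficient condition.

\begin{thm}\label{prod}
Let $g(t)=\prod_{i=1}^nf_i(t_i)$.

(a) Let $2\leq K<\infty$. Suppose that $\Pi\leq C\,\Pi_1\otimes\dots\otimes\Pi_n$, where $\Pi_i$ is a one population prior of the form (\ref{prior}) with dimension $D_i$. If each $f_i$ belongs to $W^{p_K(D_i)}$ under $\Pi_i$, then $g\in\mathcal A_K$. In particular, $K$ stages are first order optimal.

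(b) Let the prior be regular, and let the $f_i$ be nonzero elements of $L^2(0,1)$. Then $R_\infty(g)=O(\sqrt c)$ if and only if each $f_i$ agrees almost everywhere with a function of bounded variation.
\end{thm}

\begin{pf}
Take norms of $f_i$ under $\Pi_i$, which in (b) is the uniform law. Run a separate design on each population, and estimate $f_i$ by its posterior mean, with mean squared error $e_i$. Under the product prior, the product of these estimates has mean squared error
\[
\prod_i\|f_i\|_2^2-\prod_i(\|f_i\|_2^2-e_i)\leq\sum_ie_i\prod_{j\neq i}\|f_j\|_2^2 .
\]
Let $R_K^{(i)}$ denote the optimal risk for $P_i$ alone, with prior $\Pi_i$ and cost $c_i$. It follows that, for $K\leq\infty$,
\begin{equation}\label{tens}
R_K(g)\leq C\sum_{i=1}^nR_K^{(i)}\Big(f_i\prod_{j\neq i}\|f_j\|_2\Big).
\end{equation}

(a) By (\ref{tens}) and Theorem \ref{up},
\[
R_K(g)\leq C\sqrt c\sum_i\|f_i'\|_{p_K(D_i)}\prod_{j\neq i}\|f_j\|_2 .
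\]
Approximate each $f_i$ as in (\ref{dense}). The difference between $g$ and the product of the approximations telescopes into $n$ products. In each of them one factor tends to zero in both norms, and the others stay bounded. The last inequality and (\ref{sum}) give $g\in\mathcal A_K$.

(b) A function $f$ of bounded variation is an $L^2$ limit of smooth functions $f^{(j)}$ whose derivatives are bounded in $L^1$. We proved (\ref{sob}) for $n=p=1$ and $K=\infty$ in Theorem \ref{seq}. Together with (\ref{sum}), it gives $R_\infty^{(i)}(f)\leq C\sqrt c+2\|f-f^{(j)}\|_2^2$ with $C$ independent of $j$. Let $j\to\infty$ and use (\ref{tens}).

Conversely, if $R_\infty(g)=O(\sqrt c)$, Theorem \ref{low} gives $\Gamma_I(g)<\infty$. Use test functions $\prod_j\varphi_j(t_j)$, where for $j\neq i$ the $\varphi_j$ are fixed with $\int f_j\varphi_j\neq0$. Then $\int f_i\varphi_i'$ is bounded over $\varphi_i\in C_c^\infty(0,1)$ with $|\varphi_i|\leq1$. So $f_i$ has bounded variation.\qed
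\end{pf}

For an indicator function, the rate $\sqrt c$ in (b) is familiar from sequential tests without an indifference zone; see \cite{lai}. We finish with estimands for which the number of stages can be found exactly.

\begin{cor}\label{ex}
Let $2\leq K<\infty$. In (i) and (ii), the populations are Bernoulli, with independent Beta$(a_i,b_i)$ priors and $a_i,b_i\geq1/2$.

(i) Let $g=\prod_i\mu_i^{\gamma_i}$, where $\gamma_i\neq0$, $a_i+2\gamma_i>0$ and $a_i+\gamma_i>1/2$. Then $K$ stages are first order optimal if and only if
\[
(a_i+2\gamma_i)(1+a_i+\dots+a_i^{K-1})>1\qquad\text{for all }i .
\]

(ii) Let $g=\log\prod_i\mu_i$ and $a=\min_ia_i$, or let $n=2$, $g$ be the log odds ratio and $a=\min(a_1,b_1,a_2,b_2)$. If $a>1/2$, then $K$ stages are first order optimal if and only if
\[
a+a^2+\dots+a^K>1 .
\]

(iii) Let $n\geq2$ and let the prior be regular. Suppose that each $\Omega_i$ is bounded, has closure interior to the natural parameter space, and contains a point at which $\mu_i=0$. For $g=|\mu_1\cdots\mu_n|^{1/n}$, $K$ stages are first order optimal if and only if
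\[
K\geq\lfloor\log_2(n+2)\rfloor .
\]
\end{cor}

\begin{pf}
In each case $g\in W^1$, and $g$ is a product or a sum of functions $f(t_i)$, each smooth on $[0,1]$ except possibly at one point $z$. Near $z$, $|f'|$ is of exact order $|t_i-z|^{\xi-1}$, and the prior density of $t_i$ is of exact order $|t_i-z|^{d-1}$. The values are
\[
\begin{array}{c|cccc}
f&\mu_i^{\gamma_i}&\log\mu_i&\log(1-\mu_i)&|\mu_i|^{1/n}\\ \hline
\xi&2\gamma_i&0&0&1/n\\
d&2a_i&2a_i&2b_i&1
\end{array}
\]
In each case the stated condition says that $(\xi+d/2)S_K(d)>1$ for every such $f$. For (iii), note that $S_K(1)=2(1-2^{-K})$, so this inequality reads $2^{K+1}>n+2$.

Suppose that the condition holds. The density of $t_i$ is at most a constant times that of a prior of dimension $d$, namely Beta$(a_i,1/2)$, Beta$(1/2,b_i)$ or the uniform law of $t_i$. Under that prior, $f'\in L^{p_K(d)}$ exactly when $\xi+d/2>1/S_K(d)$. Theorem \ref{prod}(a) and the linearity of $\mathcal A_K$ give $g\in\mathcal A_K$.

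Suppose instead that $(\xi+d/2)S_K(d)\leq1$ for some $f$, say a function of $t_1$. Assume that some $K$ stage designs have risk equivalent to $\Gamma(g)\sqrt c$. Their expected sample size is then $O(c^{-1/2})$. Let $U$ be a compact box of values of $(t_2,\dots,t_n)$ in $(0,1)^{n-1}$ which avoids the singular points. By Markov's inequality, on a subset of $U$ with prior probability bounded below, the conditional expected sample size is at most $Cc^{-1/2}$.

Fix $(t_2,\dots,t_n)$ in this subset. The other populations then act as a randomizer for a $K$ stage design on $P_1$. Theorem \ref{lowK} applies to it with uniform constants, the two sets being intervals on one side of $z$ at distances in $(r/2,r)$ and $(r/8,r/4)$. Hence the risk on a slab $\{|t_1-z|<o(1)\}$ is at least $\kappa c^{(\xi+d/2)S_K(d)/2}\geq\kappa\sqrt c$. Theorem \ref{low} applies to the disjoint set $O=\{t\in I:|t_1-z|>\delta\}$. So the lower limit of the scaled risk is at least $\Gamma_O(g)+\kappa$. Letting $\delta\to0$ gives $\Gamma(g)+\kappa$, a contradiction.\qed
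\end{pf}

In (ii), two stages are enough exactly when $a>(\sqrt5-1)/2$, and three exactly when $a>0.543\ldots$. Some finite number of stages is always enough, but no number serves for all $a>1/2$. In (iii), two stages are enough for up to five populations and fail for six.

\section{Conclusion}

The first order bound (\ref{bound}) is a weighted total variation of the estimand, and attaining it with $K$ stages follows from the Sobolev type inequality (\ref{sob}). Within the model of Section 1, the exponent $p_K(D)$ is exactly what guarantees first order optimality. Each added stage therefore enlarges the class of estimands for which the bound is attained, and the differences appear already for logarithms and roots of a product of means. Families of infinite Fisher length, and the fully sequential threshold for priors which are not regular, are not treated here.

\end{document}
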